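# Tight Time Bounds for Planar Disjoint Paths and Three Loop and Path Puzzles under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the vertex-disjoint paths problem on $N$-vertex planar graphs, with any number of terminal pairs, in time $2^{O(\sqrt{N\log N})}$. We also show that this exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Under the same hypothesis, the optimal time for $n\times n$ puzzles is $2^{\Theta(n\sqrt{\log n})}$ for Slalom and for Numberlink with unused cells allowed, and $2^{\Theta(n\log n)}$ for Icelom2. Thus, under ETH, the genres proved NP-complete in arXiv:2202.02046 do not all have the same exact complexity.

## 1 Introduction

Many pencil-and-paper puzzles ask the solver to draw lines in a grid. In Barred Simple Loop, a single loop must visit every cell while avoiding some bars. In Slalom, a loop must keep count of the gates it passes. In Numberlink, disjoint paths must join matching clues.

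Tang [1] proved thirty loop and path genres NP-complete using one kind of gadget, the T-metacell, and the MIT Hardness Group [2] extended this method to ASP-completeness. Tang's closing remarks raise the finer matter of comparing the exact time that the genres require. This depends on the *dilation* of a reduction, meaning the factor by which it increases the side length of the grid. The natural benchmark is Barred Simple Loop. It is a planar Hamiltonicity problem, so an $n\times n$ instance can be solved in time $2^{O(n)}$ [3].

The same question arises for Planar Disjoint Paths, the graph problem behind Numberlink. Scheffler's treewidth algorithm [4] solves it in time $2^{O(\sqrt N\log N)}$, while Baste and Sau [5, Theorem 5] exclude time $2^{o(\sqrt N)}$ under ETH. These are the best earlier bounds in terms of $N$ that we know. We improve both until they meet.

**Theorem 1.** *Each problem below has a deterministic algorithm running in time $2^{O(f)}$, which for the first three uses polynomial space. Unless ETH fails, none has an algorithm running in time $2^{o(f)}$.*

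| Problem | Size | $f$ |
|---|---|---|
| Planar Disjoint Paths | $N$ vertices | $\sqrt{N\log N}$ |
| Numberlink, unused cells allowed | $n\times n$ | $n\sqrt{\log n}$ |
| Slalom | $n\times n$ | $n\sqrt{\log n}$ |
| Icelom2 | $n\times n$ | $n\log n$ |

Informally, a line can carry about $\log N$ bits along its length, but only a bounded number of bits per cell across it. If lines cannot cross, a reduction can therefore be compressed in one direction only. This saves a factor of $\log N$ in area, and hence $\sqrt{\log N}$ in side length. In Icelom2 lines can cross, and both directions can be compressed.

Several ingredients have precedents. Marx and Pilipczuk [6] guess separators of a planar graph that depends on the unknown solution. Lokshtanov, Marx and Saurabh [7] store logarithmically many bits per path in non-planar graphs, and Włodarczyk and Zehavi [8] store information in the homotopy of planar paths. Our Slalom reduction starts from the equation compression of Knop, Pilipczuk and Wrochna [9].

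## 2 Framework

### 2.1 Revisiting Known Tools

Logarithms are to base 2. We use four published results.

- **(T1)** Unless ETH fails, satisfiability of a formula with $m$ clauses cannot be decided in time $2^{o(m)}$, even if each clause has three literals and each variable occurs at most four times [10, 11]. All our reductions start from such a formula $\varphi$, with $m$ large.
- **(T2)** A planar graph with no $g\times g$ grid minor has treewidth $O(g)$ [12]. It is standard that a vertex-weighted graph of treewidth $t$ has at most $t+1$ vertices whose removal leaves components of at most half the total weight.
- **(T3)** There is a constant-size planar 3-CNF formula with four designated variables around its outer face, which is satisfiable exactly when opposite designated variables are equal [13].
- **(T4)** For fixed $d$ and any $r\ge2$, one can construct in polynomial time a $0/1$ matrix with $r$ columns and $O(r/\log r)$ rows that is injective on $\{0,\dots,d-1\}^r$ ([14]; see [9, Theorem 5]).

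We also need two observations about drawings.

*Straightening.* Suppose a graph of maximum degree 4 is drawn in an $H\times W$ array of squares, each containing a bounded number of vertices, crossings and edge portions. Then it can be redrawn along the lines of an $O(H)\times O(W)$ grid with the same crossings. Indeed, a square has finitely many possible contents up to deformation, and each can be drawn on a sufficiently fine grid with its exits evenly spaced.

*Folding.* If $H\le W$, a subdivision of the $H\times W$ grid fits in a square grid of side $O(\sqrt{HW})$. Cut the strip into $\lceil\sqrt{W/H}\rceil$ pieces of nearly equal length and stack them, rotating alternate pieces by $180^\circ$. Then join consecutive pieces by $H$ nested U-turns.

### 2.2 Introducing Labelled Lines

Our algorithm solves an intermediate problem, *Labelled Lines*. We are given a simple planar graph with $N$ vertices, a set of $N^{O(1)}$ labels, and a list of permitted states for each vertex. A *state* assigns labels to **at most two** of the edges at that vertex and leaves the others blank. The aim is to label some of the edges so that every vertex is in a permitted state.

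The labels can record which line an edge belongs to, its direction, and a bounded number of counters.

### 2.3 Algorithm for Labelled Lines

**Theorem 2.** *Labelled Lines can be solved in time $2^{O(\sqrt{N\log N})}$ and polynomial space.*

*Proof.* Fix $L=\lceil\log N\rceil$ throughout the recursion, and consider an instance on an induced subgraph $J$ with $p$ vertices. The *volume* of a vertex set is the sum of its degrees in $J$, so the total volume is below $6p$. A *patch* is a connected vertex set that is either a single vertex or has volume below $2L$. We need three facts.

**(a) All patches can be listed in time $N^{O(1)}$.** Explore a patch of volume below $2L$ by breadth-first search, recording for each scanned edge whether it stays in the patch. The starting vertex and these fewer than $2L$ bits determine the patch.

**(b) Once the edges leaving a patch are fixed, we can decide in time $N^{O(1)}$ whether its vertices can be satisfied.** A patch has fewer than $L$ internal edges, so we may try every choice of which ones are labelled. A valid choice forms paths and cycles. Suitable labels along these can be found by dynamic programming, after guessing one label on each cycle.

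**(c) For every solution there are $O(1+\sqrt{p/L})$ disjoint patches, each left by at most two labelled edges, whose removal leaves components of at most $p/2$ vertices.**

To prove (c), note that the labelled edges divide the vertices into paths and cycles, counting isolated vertices as paths. Take each of these whose volume $V$ is at least $L$. Open it into a path if it is a cycle, and cut it into as few subpaths as possible, each a single vertex or of volume below $L$. Two consecutive pieces have total volume at least $L$, so there are at most $2V/L+1\le3V/L$ pieces. Each piece is a patch left by at most two labelled edges.

Make each remaining path or cycle into a group. While an edge of $J$ joins two groups that both have volume below $L$, merge them. Every final group is a patch that no labelled edge leaves. Moreover, the final groups of volume below $L$ are pairwise non-adjacent.

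Now contract every piece and every group. In the resulting planar graph, the pieces and the groups of volume at least $L$ form a vertex cover of size at most $18p/L$. Taking minors cannot increase the minimum size of a vertex cover, and the $g\times g$ grid needs $\lfloor g^2/2\rfloor$ vertices to cover it. By (T2), the contracted graph has treewidth $O(1+\sqrt{p/L})$. Weight its vertices by the sizes of their patches. The separator supplied by (T2) proves (c).

The algorithm tries every family of disjoint patches meeting the size and balance conditions in (c). For each family, it tries every assignment to the edges leaving the patches in which at most two labelled edges leave each patch. It checks the patches using (b). It then solves each remaining component recursively, keeping only the states that agree with the fixed edges.

Any accepted choice combines into a solution, and by (c) some choice is accepted whenever a solution exists. By (a), there are $N^{O(1+\sqrt{p/L})}=2^{O(L+\sqrt{pL})}$ choices, each making at most $N$ recursive calls. The logarithm of the total running time is therefore

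$$O\Big(\sum_{i=0}^{L}\big(L+\sqrt{NL/2^i}\big)\Big)=O(\sqrt{N\log N}).$$

Trying the choices one at a time uses polynomial space. ∎

### 2.4 Introducing Controlled Numberlink

For the lower bound we use a second intermediate problem, *Controlled Numberlink*. We are given a rectangular board with pairs of terminals in distinct cells. Each cell holds four Boolean variables, one of which says whether the cell is *open*. Each cell also has a *rule*, which is an arbitrary condition on its own variables and those of its neighbours. The aim is to satisfy all the rules and join the pairs by disjoint paths through open cells.

We first fit $\varphi$ into an unusually narrow board, and then remove the rules using metacells.

### 2.5 Reduction for Controlled Numberlink

**Lemma 3.** *In polynomial time, $\varphi$ can be turned into an equivalent Controlled Numberlink instance with $O(m/\log m)$ rows and $O(m)$ columns.*

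*Proof.* Put $\ell=\lfloor\frac13\log m\rfloor$, $q=2^\ell$ and $R=\ell$. Split the variables as evenly as possible into $R$ groups, and do the same for the clauses. The *type* of a literal occurrence consists of the group of its variable and the group of its clause.

Split the occurrences of each type into *bundles* of size $q\ell$, padding the last bundle with dummies. Split each bundle into $q$ *words* of $\ell$ occurrences, numbered $1,\dots,q$. The number $B$ of bundles satisfies

$$\frac{3m}{q\ell}\le B\le\frac{3m}{q\ell}+R^2.$$

**Layout.** Each bundle receives a horizontal *band* of $3q$ rows, numbered $0,\dots,3q-1$ from the top. The height is $3qB=O(m/\ell)$.

The columns are divided into $2R$ *zones*, one per group, with all variable zones to the left of all clause zones. Each word receives a *block* of $\ell$ consecutive columns in each of the two zones named by its type. The columns of both blocks correspond to the word's occurrences in the same order.

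Within a zone, the blocks are arranged in $q$ rounds, with round $d$ containing the words numbered $d$. The rounds appear in increasing order in a variable zone and in decreasing order in a clause zone. We put $2q$ spacer columns between consecutive rounds and at both ends of each zone. The width is $2Bq\ell+4Rq(q+1)=O(m)$.

In a variable zone, each variable of the group owns one row. In a clause zone, each clause owns three consecutive rows, one per occurrence. These rows are chosen without regard to the bands. There are enough of them, since the height is at least $9m/\ell$.

**Rules.** Besides its open variable, each cell has a row bit, a column bit and a scratch bit. We require the following.

1. Row bits are constant along each row within a zone. Column bits are constant along each column.
2. In the column of an occurrence, the column bit equals the row bit owned by its variable (in a variable zone) or by the occurrence itself (in a clause zone). Dummy columns have bit 0.
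3. The three row bits of each clause, read as the values of its variables, satisfy that clause.
4. Consider a block of a word numbered $d$, and let $v\in\{0,\dots,q-1\}$ be the number whose binary digits are its column bits. In the word's band, the open cells of the block's last column are exactly those in rows
$$q-v,\ \dots,\ 2q+d-1-v.$$
We call these $q+d$ cells a *window*.
5. Row 0 of each band is closed. Any other cell not governed by rule 4 is open.

Only rule 4 needs an explanation of why it is local. For a given row, it compares $v$ with one fixed threshold. Put the least significant digit on the left. The scratch bit can then carry the result of comparing the digits read so far along that row of the block.

**Terminals.** Each band has $q$ *background pairs*, joining rows $1,\dots,q$ of the first column to the same rows of the last column. Each word has one pair, with a terminal in row $q$ of each of its two windows.

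**The paths exist exactly when the two blocks of every word have equal values.** Suppose first that the paths exist. By rule 5 they stay in their bands. Fix a word numbered $d$, whose blocks have values $v$ and $v'$.

The $q$ background paths and the paths of words $1,\dots,d-1$ in its band must all pass through both of its windows. Each window has exactly $q+d-1$ cells besides the terminal. Hence each of those paths meets each window exactly once, and the word's own path meets the windows only at its ends.

We thus have $q+d$ disjoint paths crossing the rectangle between the windows. By planarity, they have the same vertical order at both sides. The word's path has $v$ paths above it on the left and $v'$ above it on the right, so $v=v'$.

For the converse, observe that any $k$ cells of one column can be joined in order to any $k$ cells of another, provided $k$ fully open columns lie between them. Give each path its own column for its vertical move. Move the rising paths first, from top to bottom, and then the falling paths, from bottom to top.

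A band has at most $2q$ paths, so the spacers suffice for this. Moving rightwards, send the existing paths in order through the non-terminal cells of each left window, and start the new path at its terminal. If the values agree, each right window is identical to its left window. The paths of words $q,q-1,\dots,1$ therefore reach their correct terminals in turn, and then so do the background paths.

Finally, equal block values say precisely that each occurrence receives the value of its variable. By rules 1–3, the board is solvable exactly when $\varphi$ is satisfiable. ∎

### 2.6 Creating Metacells

**Lemma 4.** *In polynomial time, an $H\times W$ Controlled Numberlink instance can be turned into an equivalent vertex-disjoint paths instance on a subgraph of an $O(H)\times O(W)$ grid.*

*Proof.* Draw the grid graph of cell centres and call its edges *tracks*. Near each end of each track, insert a *guard* vertex. This vertex is meant to be usable only when the cell at that end is open.

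Write each rule as a bounded number of clauses with at most three literals, using auxiliary variables. Draw a *wire* from each variable to each clause containing it, and from each open variable to its guards. A wire to a guard counts as a positive literal. The drawing has bounded complexity per cell.

A variable can be copied along a wire using the clauses $y\vee\neg y'$ and $\neg y\vee y'$. Together with (T3), this removes all crossings between wires. Where a wire crosses a track, put copies $y,y'$ on opposite sides and draw these two clauses on the track.

Tracks now meet the formula only at guards and at two-literal clauses, where the track separates the two wires. We replace the formula by the following gadgets. Wires attach at vertices called *ports*, and a guard is its own port.

**Wire.** Add a terminal pair, with both terminals adjacent to the ports at the two ends of the wire. No other path can pass through these terminals. If another path occupies one port, the wire's path must occupy the other.

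**Variable.** Let $r\ge3$ be at least the number of wires. For each $i$ modulo $r$, add a pair $(s_i,t_i)$ and the two routes

$$s_i\,c_i\,p_i^0\,t_i\qquad\text{and}\qquad s_i\,c_{i+1}\,p_i^1\,t_i.$$

This is a planar ring with all the ports $p_i^0,p_i^1$ on its outside. Attach the $i$th wire to $p_i^0$ if its literal is positive, and to $p_i^1$ otherwise.

The $r$ paths need distinct vertices $c_j$, so either every $s_i$ uses $c_i$ or every $s_i$ uses $c_{i+1}$. Each path must then finish along its route, since any deviation is stopped by terminals of other pairs. We call these two states *false* and *true* respectively. The variable occupies a wire's port exactly when that wire's literal is false.

**Clause away from a track.** Take a $3\times3$ grid, with one pair at the top and bottom midpoints and another at the left and right midpoints. Give each literal its own side of the square, and add a port adjacent to the two corners of that side.

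If all the ports are occupied by wires, both pairs need the centre, which is impossible. If some port is free, one pair can go around through that port while the other uses the centre.

**Clause on a track.** Use the left diagram in Figure 1. Cells marked `#` are absent, equal letters are terminal pairs, and the stars are the ports. The track attaches at both ends of row 8.

```
 1    # # . * a # # # #        # # . * a # # # #
 2    # # . # . # # # #        # # . # a # # # #
 3    # . . b . b . . #        # b b b a b b b #
 4    # . . c . c . . #        # b c c a c c b #
 5    # . . d . d . . #        # b c d a d c b #
 6    # . . . a . . . #        # b c d a d c b #
 7    . . . . . . . . .        . b c d d d c b .
 8    . . . . . . . . .        = b c c c c c b =
 9    . . . . . . . . .        = b b b b b b b =
10    . . . . . . . . .        = = = = = = = = =
11    # . . . e . . . #        # . e e e . . . #
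12    # . . h . h . . #        # . e h h h . . #
13    # . . g . g . . #        # . e g g g . . #
14    # . . f . f . . #        # . e f f f . . #
15    # # . # . # # # #        # # e # . # # # #
16    # # . * e # # # #        # # e e e # # # #
```

*Figure 1: A clause on a track, and a solution using only the bottom port. The path marked `=` follows the track.*

The right diagram and its reflection show that either free port suffices, even when a path uses the track. In the reflected solution, that path runs along row 7.

Suppose instead that wires occupy both ports. Then `a` and `e` are forced along the middle column. Each of the six other paths must leave the four leftmost columns of the gadget. They can do so only through the four remaining middle cells or along the left track edge. This allows at most five paths, so there is no solution.

**Correctness.** Given a solution of the board, set the variable gadgets accordingly. Send each true wire through its variable port and each false wire through its other port. Every clause then has a free port, and the guards of open cells are free. All gadget pairs and all original pairs can therefore be joined.

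Conversely, a solution of the new instance gives a value to each variable. Each false wire occupies its far port. Hence every clause is satisfied, and the guards of closed cells are occupied. The path of an original pair cannot traverse a wire, so it can only follow tracks, passing from one end to the other of any clause gadgets on them. These paths give a solution of the board.

The graph is planar, has maximum degree 4, and has bounded complexity per cell. Straightening it completes the proof. ∎

### 2.7 Framework Summary

For an upper bound, it suffices to express a genre as Labelled Lines. For a lower bound, Lemmas 3 and 4 followed by folding give the next statement.

**Theorem 5.** *In polynomial time, $\varphi$ can be turned into an equivalent vertex-disjoint paths instance on a subgraph of a square grid of side $O(m/\sqrt{\log m})$.*

## 3 Main Gallery

We now prove the first three rows of Theorem 1. Each subsection gives the rules, the upper bound, the lower bound and the earlier hardness results.

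### 3.1 Planar Disjoint Paths

**Rules:** Given a planar graph and pairs $(s_1,t_1),\dots,(s_k,t_k)$ of distinct vertices, join each pair by a path so that no two paths share a vertex.

Use the labels $1,\dots,k$. A terminal of pair $i$ must have exactly one labelled edge, with label $i$. Every other vertex has either no labelled edges or two with the same label. The edges labelled $i$ then form an $s_i$–$t_i$ path and possibly some cycles, which can be discarded. Theorem 2 gives the upper bound.

The instances of Theorem 5 have $N=O(m^2/\log m)$ vertices, so $\sqrt{N\log N}=O(m)$. The lower bound follows from (T1). NP-completeness goes back to Lynch [15].

### 3.2 Numberlink

**Rules:** Each clue appears in exactly two cells. Join matching clues by disjoint paths through adjacent cells. Cells may be left unused.

This is a special case of the previous problem with $N=n^2$, which gives the upper bound.

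For the lower bound, we must simulate the missing edges in Theorem 5. Enlarge the grid by a factor of 6, so that each grid edge becomes a corridor of five cells and each face becomes a $5\times5$ block. In the corridor of each missing edge, place a fresh pair of clues in adjacent cells. Fill each face with fresh clues as in Figure 2.

```
A A B B C
D E . E C
D F G H I
J F G H I
J K K L L
```

*Figure 2: Filling a face in Numberlink.*

All the new pairs can be joined without disturbing anything else, and no other path can enter a face or traverse a blocked corridor. We obtain an equivalent puzzle of side $n=O(m/\sqrt{\log m})$. Since $n\sqrt{\log n}=O(m)$, (T1) applies. Earlier hardness results for several versions of Numberlink are described in [16].

### 3.3 Slalom

**Rules:** Draw one directed loop through unshaded cells, starting at the circle and never visiting a cell twice. The gates are straight dotted segments occupying disjoint sets of cells. The loop must cross each gate exactly once, going straight through it at right angles. A gate numbered $k$ must be the $k$th gate crossed.

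For the upper bound, take the graph of unshaded cells. Contract each gate to one vertex, subdividing edges as necessary to keep the graph simple. Label a used edge with its direction, the number of steps since the circle, and the number of gates since the circle.

An ordinary vertex is either unused or passes the label on, adding one step. A gate must be used, through two edges on opposite sides of one of its cells and perpendicular to the gate. It also increases the gate count and checks its number, if it has one. The circle starts both counts at zero and receives the returning line. The step count excludes any cycle avoiding the circle, so Theorem 2 applies.

For the lower bound, we first compress $\varphi$ into few equations, following [9]. Introduce a $0/1$ unknown for each literal. For each clause, introduce two slack unknowns and their complements. Require each complementary pair to sum to 1, and the three literals and two slacks of each clause to sum to 3.

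This gives a system $Ex=e$ with $\Theta(m)$ equations and $M=\Theta(m)$ unknowns, which is solvable exactly when $\varphi$ is satisfiable. Every row and column of $E$ has sum at most 5. Multiplying by the matrix of (T4), with $d=6$, gives an equivalent system whose coefficients lie in $\{0,\dots,5\}$.

Every solution also satisfies $\sum_jx_j=M/2$. Append this equation and add it to all the others. We obtain $k=O(m/\log m)$ equations

$$\sum_{j=1}^M w_{ij}x_j=b_i\qquad(1\le i\le k),\qquad 1\le w_{ij}\le6. \tag{1}$$

Put $T_i=\sum_jw_{ij}$. We may assume $0\le b_i\le T_i$, since otherwise we can output a fixed unsolvable puzzle.

Now take junctions $u_{i,j}$ for $0\le i\le k$ and $0\le j\le M$. Between columns $j-1$ and $j$, place $k$ horizontal *rungs*. Rung $i$ is a path of $w_{ij}$ edges, each carrying an unnumbered gate. Its left end is adjacent to $u_{i-1,j-1}$ and $u_{i,j-1}$, and its right end to $u_{i-1,j}$ and $u_{i,j}$. Add the gate-free edges $u_{0,j-1}u_{0,j}$ and $u_{k,j-1}u_{k,j}$.

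```
row 0    o-------------o
          \           /
           +-:--:--:-+      rung 1
          /           \
row 1    o             o
          \           /
           +--:---:--+      rung 2
          /           \
row 2    o-------------o
```

*Figure 3: The section for one unknown when $k=2$. Colons mark gates.*

Attach an outward edge with a numbered gate to both ends of each row. Join the rows in a snake: rows 0 and 1 on the right, rows 1 and 2 on the left, and so on. Join the remaining end of row $k$ to the left end of row 0 around the outside, through the circle.

Set $b_0=T_0=b_{k+1}=0$, and put

$$g_i=b_{i+1}+T_i-b_i\qquad(0\le i\le k).$$

Number the first gate of the snake 1. Increase the number by $g_i+1$ across row $i$, and by 1 from each row to the next.

In any solution, the part of the loop between the two numbered gates of row $i$ contains no other numbered gate. It therefore contains a path $P_i$ across the array from $u_{i,0}$ to $u_{i,M}$, with exactly $g_i$ gates. There are $k+1$ such disjoint paths and $k+1$ junctions per column, so each path uses one junction in each column. By planarity, $P_i$ uses $u_{i,j}$.

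In section $j$, every rung must be traversed. If $P_0$ takes rung 1, then $P_1$ must take rung 2, and so on. In this case every rung is taken from above, and we set $x_j=1$. Otherwise rung 1 must be taken by $P_1$, rung 2 by $P_2$, and so on, and we set $x_j=0$.

Write $S_i=\sum_jw_{ij}x_j$, with $S_0=S_{k+1}=0$. Then $P_i$ crosses $S_{i+1}+T_i-S_i$ gates. By induction on $i$, these counts all equal $g_i$ exactly when (1) holds. Conversely, any solution of (1) defines such paths, and hence a valid loop.

Straighten this graph into an $O(k)\times O(M)$ grid and fold it. Enlarge it by a factor of 4 and shade every cell off the drawing. Each gate can then occupy one cell of a straight corridor, between two shaded cells. The side length is $O(m/\sqrt{\log m})$, so (T1) gives the lower bound.

Slalom was proved NP-complete in [17], and has a T-metacell in [1].

## 4 Limitations of the Algorithm

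Theorem 2 relies on lines not crossing. The next genre shows that, under ETH, this restriction cannot be dropped. It gives the last row of Theorem 1.

### 4.1 Icelom2

**Rules:** Draw a path from IN to OUT that visits all numbered cells in increasing order. The path must go straight on ice and may cross itself there, but cannot otherwise overlap itself. It must enter every connected region of ice.

For the upper bound, process the cells in reading order. For each used edge on the frontier, remember its direction, its distance along the path from IN, and the last number seen. For each ice region meeting the frontier, remember whether it has been entered. These data allow every rule to be checked, and there are $2^{O(n\log n)}$ possibilities for them.

For the lower bound, we construct a puzzle of side $O(m/\log m)$ in three steps.

**Separating the zones.** Repeat the construction of Lemma 3 with $R=\ell^2$, but make each zone a separate board. It contains only the bands that have blocks in that zone, together with extra closed rows if these are needed for its row bits.

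Each group has $O(m/R)$ occurrences, and hence $O(m/(Rq\ell)+R)$ bundles. Both dimensions of its board are therefore $O(m/\ell^2)$.

Each band now has two halves. Join the last column of the left half to the first column of the right half by one edge per row, and put the background terminals at the outer ends. As a graph, each band is still a rectangular grid with the same windows and spacers. No rule involves two zones, so the proof of Lemma 3 applies unchanged.

There are $3qB=O(m/\ell)$ joining edges. Apply the gadgets of Lemma 4 to each zone, treating these edges as tracks. The correctness argument for the gadgets does not depend on how tracks are drawn outside the zones.

**Making one path.** In the solutions constructed above, each terminal uses one of at most three possible edges. Delete its other edges. Order the gadget pairs zone by zone, following a snake through the metacells of each zone, and put the $2qB$ original pairs last. Add a *link* from $t_i$ to $s_{i+1}$ for each $i$. The maximum degree is still 4.

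Disjoint paths now exist exactly when there is a simple path visiting $s_1,t_1,s_2,t_2,\dots$ in order. Indeed, its stretch from $s_i$ to $t_i$ contains no other terminal, and so uses no link.

Links between gadget pairs in the same zone have bounded length and add bounded complexity per metacell. Straighten the zones, allowing crossings, and place them in an $\ell\times2\ell$ array. This array has side $O(m/\ell)$.

Only $O(m/\ell)$ joining edges and links remain to be drawn. For each, insert a fresh grid line beside a free side of each endpoint, and a third line if these two are parallel. Route the edge along these lines, crossing existing edges at right angles. In the same way, add an entrance edge from a corner to $s_1$ and an exit edge from the last terminal to the boundary. The final drawing has side $h=O(m/\ell)$.

**Adding ice.** Put the grid points at $(4i,4j)$ for $1\le i,j\le h$, on a board whose coordinates run from $-1$ to $4h+5$. Make every grid point a white (non-ice) cell unless it is a crossing. At the midpoint of each unused grid segment, put a white *blocker*. This includes the segments pointing out of the drawing, except at its entrance and exit.

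Starting from IN, draw a preliminary route that snakes along the columns $2,6,\dots,4h+2$, turning in rows $0$ and $4h+4$. It then goes around a corner and snakes along the corresponding rows, turning in columns $0$ and $4h+4$. Finally it enters the nearest corner of the drawing. By reflecting this route, we may take that corner to be the entrance.

The route visits every blocker, and crosses itself and the drawing only at right angles. Make its turning cells white. Number its blockers and turning cells in order, followed by $s_1,t_1,s_2,t_2,\dots$. Extend the exit straight to OUT, and make all remaining cells ice. Both coordinates of every white cell are even, so the ice is a single region.

An ordered path in the drawing, together with the preliminary route and the exit, solves the puzzle. Conversely, every solution visits all the blockers before $s_1$ and cannot revisit them. From $s_1$ onwards it must follow the drawing, going straight at crossings, and so it gives the required ordered path.

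The puzzle has side $n=O(m/\log m)$, so $n\log n=O(m)$ and (T1) applies. This completes the proof of Theorem 1. Icelom2 was proved NP-complete in [1].

## 5 Closing Remarks

Theorem 1 limits how efficiently one genre can simulate another. Under ETH, there is no polynomial-time reduction

- from Slalom or Numberlink to Barred Simple Loop with dilation $o(\sqrt{\log n})$;
- from Icelom2 to Slalom or Numberlink with dilation $o(\sqrt{\log n})$; or
- from Icelom2 to Barred Simple Loop with dilation $o(\log n)$.

In each case, following the reduction with the algorithm for its target would contradict Theorem 1. In particular, the constant-dilation reduction from Barred Simple Loop to Slalom in [1] has no constant-dilation converse unless ETH fails.

We have not proved a matching lower bound for the version of Numberlink in which every cell must be used [16]. We also leave open the optimal exponents for Icelom, Angle Loop and Kouchoku.
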